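# Duality without involution for convex functions on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a separable, uniformly convex Banach space whose lower semi-continuous convex functions admit an order-reversing bijection with order-reversing inverse, but no order-reversing involution, and no order-reversing map of any finite period. On a Banach space which admits such bijections, the least possible period is 2, 4 or infinite, and all three cases occur.

## 1. Introduction

Artstein-Avidan and Milman [AM] characterized the Legendre transform in two ways. By their Theorem 1, an order-reversing involution of the convex functions on $\mathbb R^n$ is, up to linear terms, the Legendre transform composed with a symmetric matrix. By their Theorem 7, it is enough to ask that the transform and its inverse reverse order, and the matrix is then any invertible one. The second statement is now known in every Banach space, together with an exact criterion for existence. Here we show that the involution cannot be recovered under that criterion, not even in a weakened form.

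For a real Banach space $X$, let $\mathrm{Cvx}(X)$ be the class of lower semi-continuous convex functions $\phi:X\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$. Adjoining the constants $\pm\infty$, as in [AM], changes nothing below. For $\xi\in X^*$ put
$$(\mathcal L\phi)(\xi)=\sup_x\big(\langle \xi,x\rangle-\phi(x)\big).$$
In this note a *duality* is a bijection $\mathcal T$ of $\mathrm{Cvx}(X)$ such that $\phi\le\psi$ if and only if $\mathcal T\phi\ge\mathcal T\psi$. Its *period* is the least $k\ge 1$ with $\mathcal T^k=\mathrm{Id}$, and is infinite if there is no such $k$. An order-reversing map with $\mathcal T^k=\mathrm{Id}$ is automatically a duality, and $k$ is then even.

Iusem, Reem and Svaiter [IRS] determined the order automorphisms of $\mathrm{Cvx}(X)$. Cheng and Luo [CL] then proved that a duality exists if and only if $X$ is reflexive and isomorphic to $X^*$. Our main result is the following.

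**Theorem 1.** *There is a separable, uniformly convex Banach space $X$, of type $p$ for every $p<2$, such that*

1. *$\mathrm{Cvx}(X)$ admits a duality;*
2. *no order-reversing map $\mathcal T:\mathrm{Cvx}(X)\to\mathrm{Cvx}(X)$ satisfies $\mathcal T^k=\mathrm{Id}$ for any $k\geq1$.*

In particular, $X$ is isomorphic to its dual, but no isomorphism $X\to X^*$ is symmetric or skew-symmetric. We know of no earlier self-dual Banach space without a symmetric isomorphism onto its dual. The next theorem lists everything that can happen.

**Theorem 2.** *If $\mathrm{Cvx}(X)$ admits a duality, then the least period of its dualities is $2$, $4$ or $\infty$. Each value is attained by a separable, uniformly convex space. The value $4$ is attained by such a space with a skew-symmetric isometry onto its dual.*

On $\mathbb R^n$ involutions always exist, but they may all be far from a given duality.

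**Theorem 3.** *There is $c>0$ such that for every even $n$ there is a norm on $\mathbb R^n$ for which $\phi=\frac12\|\cdot\|^2$ satisfies:*

1. *$\phi$ is fixed by a duality of period $4$;*
2. *if $\mathcal T$ is an order-reversing involution of $\mathrm{Cvx}(\mathbb R^n)$ and $\phi\le\mathcal T\phi\le\lambda\phi$, then $\lambda\ge cn^c$.*

By John's theorem, $\lambda=n^2$ can be achieved for every norm, so the worst case is polynomial in $n$.

Section 2 translates the problem into one about bilinear forms. Section 3 produces self-dual norms whose operators almost preserve prescribed subspaces. In Section 4 we apply this to a long chain of subspaces, along which every form has to turn gradually from skew-symmetric to symmetric. Section 5 contains the remaining proofs and two corollaries. Section 6 discusses earlier work and the sources of the method.

Operators are real-linear unless stated otherwise. The letter $C$ denotes absolute constants, which may change from line to line.

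## 2. First reduction: From dualities to bilinear forms

By a *form* on a reflexive space $X$ we mean $\beta(x,y)=\langle Bx,y\rangle$, where $B:X\to X^*$ is an isomorphism. Its *asymmetry* is $S=B^{-1}B^*$, so that
$$\beta(y,x)=\beta(Sx,y),\qquad \beta(Sx,Sy)=\beta(x,y).$$
Every form gives a duality $\phi\mapsto(\mathcal L\phi)\circ B$. The converse is [CL, Theorems 1.6 and 1.7].

**Fact.** *If $\mathcal T$ is a duality of $\mathrm{Cvx}(X)$, then $X$ is reflexive and*
$$(\mathcal T\phi)(x)=\alpha\,(\mathcal L\phi)(Bx+u)+\langle w,x\rangle+c_0$$
*for some isomorphism $B:X\to X^*$, some $u,w\in X^*$, $\alpha>0$ and $c_0\in\mathbb R$.*

For a reflexive space already known to carry a form, as ours will be, this also follows from [IRS, Theorem 1] by composing with one duality.

**Lemma 4.** *Let $X$ be reflexive. There is a duality with $\mathcal T^{2k}=\mathrm{Id}$ if and only if there is a form whose asymmetry satisfies $S^k=I$.*

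*Proof.* For $\mathcal T$ as in the Fact, a change of variables and the identity $\mathcal L\mathcal L\phi=\phi$ give
$$(\mathcal T^2\phi)(x)=\alpha^2\phi(\alpha^{-1}S^{-1}x+x_1)+h_1(x),$$
where the vector $x_1$ and the affine function $h_1$ do not depend on $\phi$. Hence
$$(\mathcal T^{2k}\phi)(x)=\alpha^{2k}\phi(\alpha^{-k}S^{-k}x+x_k)+h_k(x).$$
If this is the identity, then constant $\phi$ give $h_k=0$ and $\alpha=1$, and linear $\phi$ give $S^k=I$. Conversely, the square of $\phi\mapsto(\mathcal L\phi)\circ B$ is $\phi\mapsto\phi\circ S^{-1}$. $\square$

**Lemma 5.** *If some form on $X$ has an asymmetry of finite order, then some form has an asymmetry whose square is $I$.*

*Proof.* Let $S^k=I$ and $P=\frac1{2k}\sum_{j<2k}(-S)^j$. This is a projection onto $\ker(I+S)$ which commutes with $S$. On $\ker P$ the operator $S$ is annihilated by a polynomial which does not vanish at $-1$. Therefore $I+S+P$ is invertible, and
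$$\beta'(x,y)=\beta\big((I+S+P)x,y\big)=\beta(x,y)+\beta(y,x)+\beta(Px,y)$$
is a form. Since $S$ preserves $\beta$, we have $\beta(Py,x)=\beta(y,Px)=-\beta(Px,y)$. Thus
$$\beta'(y,x)=\beta\big((I+S-P)x,y\big)=\beta'\big((I-2P)x,y\big),$$
and $(I-2P)^2=I$. $\square$

## 3. Second reduction: Self-dual norms which remember subspaces

Let $H$ be a finite dimensional complex Euclidean space, with norm $|\cdot|$ and scalar product $(\cdot|\cdot)$. Let $b(x,y)=(x|\Theta y)$ with $\Theta$ antiunitary, so that $b$ is complex-bilinear. Define the unitary operator $\sigma$ by $b(y,x)=b(\sigma x,y)$. We write $P_E$ for the orthogonal projection onto $E$.

Fix $2<q\le4$ and integers $R\ge2$, $m\ge1$, and set
$$R_k=R^{3^k-1}\quad(0\le k\le m),\qquad \rho=R_m.$$
Then $R_0=1$, $R_k=R^2R_{k-1}^3$ and $\sum_{j\le k}R_j^2\le2R_k^2$. Let $L$ and $d$ be integers with
$$(4/L)^{1/2-1/q}\le\rho^{-5},\qquad d\ge L^m.\tag{1}$$

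Assume we are given complex subspaces $V_1,\dots,V_m$ of $H$ with $b(V_k,V_k)=0$. Assume also that $V_k$ is the orthogonal sum of a family $\mathcal E_k$ of complex subspaces, the *blocks of level $k$*, with
$$\frac{d}{2L^k}\le\dim E\le \frac{2d}{L^k}\qquad(E\in\mathcal E_k).$$
Put
$$\nu_k(y)=\Big(\sum_{E\in\mathcal E_k}|P_E\Theta y|^q\Big)^{1/q}.$$
Here $|P_E\Theta y|=\sup\{|b(e,y)|:e\in E,\ |e|\le1\}$. We have $\nu_k(y)\le|y|$, and $\nu_k(y)=0$ whenever $b(V_k,y)=0$. Define
$$\|y\|_1^2=|y|^2+\sum_{k=1}^mR_k^2\,\nu_k(y)^2,\qquad \|x\|_0=\sup\{|b(x,y)|:\|y\|_1\le1\}.$$
Denote the resulting spaces by $H_1$ and $H_0$, and let $Y=(H,\|\cdot\|)$ be the complex interpolation space $[H_0,H_1]_{1/2}$. We use the standard properties of complex interpolation from [BL, Chapters 4 and 5]. The definitions give
$$\frac{|x|}{2\rho}\le\|x\|_0\le\|x\|\le\big(\|x\|_0\|x\|_1\big)^{1/2}\le\|x\|_1\le2\rho|x|,\tag{2}$$
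$$\|e\|_0\le |e|/R_k\qquad(e\in E\in\mathcal E_k).\tag{3}$$
Our last assumption in this section is that
$$\sigma\text{ and }\sigma^{-1}\text{ have norm at most }K\text{ on }H_1,\text{ where }1\le K\le2.\tag{4}$$

**Lemma 6.** *(a) For $x\in Y$,*
$$K^{-1/2}\|x\|\le\sup_{\|y\|\le1}|b(x,y)|\le K^{1/2}\|x\|.$$
*(b) Let $1/p+1/q=1$ and let $\xi_j$ be independent random signs. For every finite family $y_j\in Y$,*
$$\Big(\mathbb E\Big\|\sum\xi_jy_j\Big\|^q\Big)^{1/q}\le\Big(\sum\|y_j\|^p\Big)^{1/p}.\tag{5}$$
*The same holds for every larger $q$, with its conjugate exponent.*

*Proof.* (a) The map $x\mapsto b(x,\cdot)$ is an isometry of $H_0$ onto $H_1^*$. Since $b(x,y)=b(y,\sigma^{-1}x)$, the norm of $b(x,\cdot)$ in $H_0^*$ is $\|\sigma^{-1}x\|_1$. By (4) this is within a factor $K$ of $\|x\|_1$. Now interpolate, using the isometric identity $Y^*=[H_1^*,H_0^*]_{1/2}$.

(b) Inequality (5) holds in every space for $(p,q)=(1,\infty)$, and in Hilbert space for $(2,2)$. By interpolation it holds in $\ell_2(\ell_q(\ell_2))$ and in $\ell_2(\ell_p(\ell_2))$. The space $H_1$ is a subspace of the former, and $H_0$ is a quotient of the latter. So (5) holds in both, and by interpolation in $Y$. Interpolating once more with $(1,\infty)$ gives the last assertion. $\square$

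For a Euclidean space $F$, let $g_F$ be the rotation invariant Gaussian vector with $\mathbb E|g_F|^2=1$. For an operator $A$ defined on $F$ we write, whenever the norms make sense,
$$|A|_2^2=\mathbb E|Ag_F|^2,\qquad \ell(A)^2=\mathbb E\|Ag_F\|^2,\qquad \ell'(A)^2=\mathbb E\|Ag_F\|_1^2.$$
Thus $|A|_2$ is the normalized Hilbert–Schmidt norm. We write $|A|_\infty$ for the Euclidean operator norm. By (2), $\ell(A)\le\ell'(A)$ for $A:F\to H$.

The next lemma says that a Gaussian vector hardly feels blocks of much smaller dimension than its own.

**Lemma 7.** *Let $A:F\to H$.*

*(a) If $F=\mathbb C^d$, then $\ell'(A)\le|A|_2+2\rho^{-4}|A|_\infty$.*

*(b) If $F$ is a block of level $k$ and $b(V_k,AF)=0$, then $\ell'(A)\le2R_{k-1}|A|_2+2\rho^{-4}|A|_\infty$.*

*Proof.* Let $j\ge1$ in case (a), and $j>k$ in case (b). Every $E\in\mathcal E_j$ has $\dim E\le(4/L)\dim F$. Hence the Gaussian vectors $z_E=P_E\Theta Ag_F$ satisfy
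$$\mathbb E|z_E|^2\le\frac4L|A|_\infty^2,\qquad\sum_{E\in\mathcal E_j}\mathbb E|z_E|^2\le|A|_\infty^2.$$
A centered Gaussian vector satisfies $\mathbb E|z|^4\le3(\mathbb E|z|^2)^2$. As $q\le4$, it follows that
$$\mathbb E\,\nu_j(Ag_F)^q\le3^{q/4}(4/L)^{q/2-1}|A|_\infty^q .$$
By (1), $\mathbb E\,\nu_j(Ag_F)^2\le\sqrt3\,\rho^{-10}|A|_\infty^2$. So these levels together contribute at most $4\rho^{-8}|A|_\infty^2$ to $\ell'(A)^2$. This proves (a).

In case (b), level $k$ contributes nothing. The Euclidean term and the levels below $k$ contribute at most $2R_{k-1}^2|A|_2^2$. $\square$

**Lemma 8.** *(a) If $E$ is a block of level $k$, then $(\mathbb E\|g_E\|^2)^{1/2}\le 2/(RR_{k-1})$.*

*(b) Let $T:Y\to Y$ have norm at most $1$. Then $|T|_\infty\le4\rho^2$. If $F$ is a sum of blocks of level $k$, then*
$$\big(\mathbb E\,\mathrm{dist}(Tg_F,V_k)^2\big)^{1/2}\le9/R,$$
*where the distance is Euclidean.*

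*Proof.* (a) Since $b(V_k,E)=0$, Lemma 7(b) applied to the inclusion of $E$ gives $(\mathbb E\|g_E\|_1^2)^{1/2}\le3R_{k-1}$. By (2) and (3),
$$\mathbb E\|g_E\|^2\le\mathbb E\big(\|g_E\|_0\|g_E\|_1\big)\le \frac{3R_{k-1}}{R_k}=\frac3{R^2R_{k-1}^2}.$$

(b) The first claim follows from (2). The mean square distance for $F$ is a weighted average of those for its blocks, so we may assume that $F$ is one block. Put
$$A=\Theta^{-1}(I-P_{V_k})T|_F,\qquad\delta=|A|_2.$$
Then $b(V_k,AF)=0$ and $b(Tx,Ax)=|Ax|^2=\mathrm{dist}(Tx,V_k)^2$ for $x\in F$. Lemma 6(a), part (a) above and Lemma 7(b) give
$$\delta^2=\mathbb E\,b(Tg_F,Ag_F)\le\sqrt2\cdot\frac{2}{RR_{k-1}}\big(2R_{k-1}\delta+8\rho^{-2}\big)\le\frac{6\delta}R+\frac{23}{R^2}.$$
Hence $\delta\le9/R$. $\square$

## 4. A chain of subspaces, and a proof of Theorem 1

To make operators almost scalar by means of few subspaces, we use Kazhdan's property (T) for $SL_3(\mathbb Z)$; see [BHV, Chapter 1]. It provides a finite set $\Sigma\subset SL_3(\mathbb Z)$ and $\kappa>0$ such that
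$$\max_{s\in\Sigma}|\pi(s)v-v|\ge\kappa|v|$$
for every vector $v$ in every unitary representation $\pi$ without non-zero invariant vectors.

**Lemma 9.** *There is an absolute constant $r$ with the following property. If $d=\mathfrak p^2+\mathfrak p$ with $\mathfrak p$ prime, there are unitary matrices $U_0=I,U_1,\dots,U_r$ such that every real-linear operator $A$ on $\mathbb C^d$ satisfies*
$$\min_{a\in\mathbb C}|A-a|_2\le C\max_j|AU_j-U_jA|_2.$$

*Proof.* The group $SL_3(\mathbb Z)$ acts doubly transitively on the projective plane over $\mathbb F_{\mathfrak p}$. Its representation on the functions of mean zero is therefore irreducible, of dimension $d$. Let $U_1=iI$, and let $U_2,\dots,U_r$ be the images of $\Sigma$.

The complex-linear part $A'=(A-iAi)/2$ satisfies
$$|A-A'|_2=\tfrac12|AU_1-U_1A|_2,\qquad |A'U_j-U_jA'|_2\le|AU_j-U_jA|_2.$$
By Schur's lemma, the conjugation representation on traceless matrices has no non-zero invariant vector. Apply property (T) to $A'-a$, where $a=\operatorname{tr}A'/d$. $\square$

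We now specify the data of Section 3, given $R$ and $q$. Let $m_0=2(r+1)$. There are two models.

- *Model I:* $N=1$ and $\zeta_0=\zeta_1=-1$. We call $t=0$ its *end*.
- *Model II:* $N=5R_{m_0}$ and $\zeta_t=-e^{i\pi t/N}$ for $0\le t\le N$. Its *ends* are $t=0$ and $t=N$, where $\zeta_t$ equals $-1$ and $1$ respectively.

Let $W=\mathbb C^d$, with the symmetric bilinear form $[x,y]=\sum x_jy_j$. Let $H$ be the orthogonal sum of $2(N+1)$ copies of $W$, with coordinate embeddings $\iota_t,\iota'_t:W\to H$ for $0\le t\le N$. Define
$$b\Big(\sum_t(\iota_tx_t+\iota_t'y_t),\ \sum_t(\iota_t\tilde x_t+\iota_t'\tilde y_t)\Big)=\sum_t\big([x_t,\tilde y_t]+\zeta_t[y_t,\tilde x_t]\big).$$
Then $\sigma$ is multiplication by $\zeta_t$ on $\iota_tW$, and by $\zeta_t^{-1}$ on $\iota'_tW$. The subspaces $V_1,\dots,V_m$ are the following, with the $m_0$ subspaces of the first kind listed first.

1. For each $0\le j\le r$ and each parity, the sum of the graphs $(\iota_t+\iota_{t+1}U_j)W$ over all $0\le t<N$ of that parity. (An empty sum is $\{0\}$.)
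2. Each of the spaces $\iota_tW$ and $\iota'_tW$.
3. The graph $(\iota_0+\iota_0')W$. In Model II, also the graph $(\iota_N+\iota_N'U_*)W$, where $U_*$ is a real, orthogonal, skew-symmetric matrix.

The form $b$ vanishes on each of them. For the third kind, this follows from $\zeta_0=-1$, and from $\zeta_N=1$ together with $[x,U_*y]+[U_*x,y]=0$.

The parameters are chosen in the following order. The numbers $N$, $m$ and $\rho$ depend only on $R$ and the model. Next choose $L$ as in (1), and then $d=\mathfrak p^2+\mathfrak p$ for a prime $L^m\le\mathfrak p\le2L^m$. This $d$ is even, so $U_*$ exists.

Each $V_k$ is an orthogonal sum of isometric images of $W$, under maps of the form $\iota$ or $(\iota+\jmath U)/\sqrt2$, where $\iota,\jmath$ are coordinate embeddings. Cut $\{1,\dots,d\}$ into $L^k$ intervals whose lengths differ by at most one. The blocks of level $k$ are the images of the corresponding coordinate subspaces under these maps.

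We check (4). In Model I we have $\sigma=-I$ and $K=1$. In Model II, $\sigma$ acts as a scalar on $V_k$ for $k>m_0$, so $\nu_k(\sigma y)=\nu_k(y)$ for such $k$.

Now let $k\le m_0$, and let $E\in\mathcal E_k$ lie in the graph joining $t$ and $t+1$. Let $E'$ be its projection to $\iota_{t+1}W$. For $e\in E$ we have
$$\sigma^{-1}e=\zeta_t^{-1}e+e',\qquad e'\in E',\quad |e'|\le\pi|e|/N.$$
Since $b(e,\sigma y)=b(\sigma^{-1}e,y)$, this gives
$$|P_E\Theta\sigma y|\le|P_E\Theta y|+\frac\pi N|P_{E'}\Theta y|.$$
For fixed $k$ the spaces $E'$ are mutually orthogonal, so $\nu_k(\sigma y)\le\nu_k(y)+\pi|y|/N$. Therefore
$$\|\sigma y\|_1\le\|y\|_1+\frac{\pi\sqrt2\,R_{m_0}}{N}|y|\le2\|y\|_1.$$
The same argument applies to $\sigma^{-1}$, and (4) holds with $K=2$.

From now on $g=g_W$, and a complex number also stands for multiplication by it on $W$. Note that $\ell(Aa)=|a|\,\ell(A)$. For each coordinate embedding $\iota$,
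$$1/3\le\ell(\iota)\le2.\tag{6}$$
Indeed, Lemma 7(a) gives $\ell(\iota)\le2$ and $\ell(\Theta^{-1}\iota)\le2$, and then $1=\mathbb E\,b(\iota g,\Theta^{-1}\iota g)\le2\sqrt2\,\ell(\iota)$.

**Proposition 10.** *There is an absolute constant $C_0$ with the following property. Let $Y$ be the space of either model. Let $Z$ be a real Banach space and let $\tau\ge1$ satisfy*
$$\mathbb E\Big\|\sum_{j=1}^d\xi_jz_j\Big\|^2\le\tau^2\sum_{j=1}^d\|z_j\|^2\qquad(z_1,\dots,z_d\in Z).\tag{7}$$
*Put $\varepsilon=C_0\tau/R$. For every bounded operator $T$ on $Y\oplus_2Z$ there are complex numbers $a_0(T),\dots,a_N(T)$ such that*

1. *$\ell\big(T\iota_t-\iota_ta_t(T)\big)\le\varepsilon\|T\|$ for every $t$;*
2. *$\ell\big(T\iota'_t-\iota'_ta_t(T)\big)\le\varepsilon\|T\|$ if $t$ is an end;*
3. *$|a_t(T)-a_{t+1}(T)|\le\varepsilon\|T\|$ for $t<N$.*

*Proof.* Assume $\|T\|=1$. Let $Q$ be the projection onto $Y$, and let $T_0=QT|_Y$.

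**Step One.** For a coordinate embedding $\iota$, put $A_\iota=\iota^*T_0\iota$. Since $\iota W$ is one of the $V_k$, Lemma 8(b) gives
$$|T_0\iota-\iota A_\iota|_2\le9/R.\tag{8}$$

**Step Two.** Let $(\iota+\jmath U)W$ be one of the graphs making up some $V_k$. The operator $G=\jmath^*-U\iota^*$ has Euclidean norm $\sqrt2$. It vanishes on all of $V_k$, because the other graphs in $V_k$ lie in other coordinates. Lemma 8(b), applied to this graph, gives $|GT_0(\iota+\jmath U)|_2\le18/R$. Moreover,
$$G(\iota A_\iota+\jmath A_\jmath U)=A_\jmath U-UA_\iota.$$
Together with (8), this yields
$$|A_\jmath U-UA_\iota|_2\le C/R.\tag{9}$$

**Step Three.** Write $A_t=A_{\iota_t}$. Taking $U=U_0$ in (9) gives $|A_t-A_{t+1}|_2\le C/R$. Taking $U=U_j$ then gives $|A_tU_j-U_jA_t|_2\le C/R$ for all $j$ and all $0\le t\le N$. By Lemma 9 there are $a_t\in\mathbb C$ with $|A_t-a_t|_2\le C/R$, and the third assertion follows.

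If $t$ is an end, apply (9) to the graph of the third kind. The matrices $I$ and $U_*$ commute with complex scalars, so $|A_{\iota'_t}-a_t|_2\le C/R$ as well.

**Step Four.** Let $\iota=\iota_t$, or $\iota=\iota_t'$ with $t$ an end. We now know that $|T_0\iota-\iota a_t|_2\le C/R$. Since $|T_0|_\infty\le4\rho^2$, we also have $|a_t|\le C\rho^2$ and $|T_0\iota-\iota a_t|_\infty\le C\rho^2$. Lemma 7(a) gives
$$\ell(T_0\iota-\iota a_t)\le C/R+C\rho^{-2}\le C/R.$$

**Step Five.** It remains to bound the part of $T\iota$ in $Z$. Let $\iota W=V_k$. The vector $\iota g$ is distributed as $\sum_{E\in\mathcal E_k}\xi_E\alpha_Eg_E$, where $\alpha_E^2=\dim E/d$ and all the signs and Gaussian vectors are independent. There are $L^k\le d$ terms. By (7) and Lemma 8(a),
$$\ell\big((I-Q)T\iota\big)^2\le\tau^2\sum_E\alpha_E^2\,\mathbb E\|g_E\|^2\le4\tau^2/R^2.$$
Together with Step Four, this proves the first two assertions. $\square$

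**Lemma 11.** *In the setting of Proposition 10, assume that $\varepsilon\le1/3$ and that $Z$ is reflexive and carries a form $\beta_Z$. Let $\beta_0=\operatorname{Re}b\oplus\beta_Z$. Write an arbitrary form on $Y\oplus_2Z$ as $\beta(x,y)=\beta_0(Tx,y)$, with $T$ invertible, and let $S$ be its asymmetry.*

*(a) If $S^k=I$, then $|a_t(S)^k-1|\le3\cdot2^k\|S\|^k\varepsilon$ for every $t$.*

*(b) If $t$ is an end, then*
$$\big(\|T^{-1}\|^{-1}-3\varepsilon\|T\|\big)\,|a_t(S)-\zeta_t|\le9\varepsilon\|T\|\big(1+\|S\|\big).$$

*Proof.* Write $\iota=\iota_t$, $a=a_t(T)$ and $s=a_t(S)$. Proposition 10 and (6) give
$$|s|\le(1+3\varepsilon)\|S\|\le2\|S\|,\qquad|a|\ge\|T^{-1}\|^{-1}-3\varepsilon\|T\|.$$

(a) The identity
$$S^k\iota-\iota s^k=\sum_{j<k}S^{k-1-j}(S\iota-\iota s)s^j$$
gives $\ell(S^k\iota-\iota s^k)\le2^k\|S\|^k\varepsilon$. Now use (6).

(b) Similarly, $TS\iota-\iota as=T(S\iota-\iota s)+(T\iota-\iota a)s$, so
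$$\ell(TS\iota-\iota as)\le3\varepsilon\|T\|\|S\|.$$
For a unimodular number $\omega$, put $u=\iota_tg$ and $v=\iota_t'(\omega\bar g)$. Note that $\omega\bar g$ is distributed as $g$. The definition of $S$ says that
$$\beta_0(Tv,u)=\beta_0(TSu,v).$$
Replace $Tv$ by $\iota_t'(a\omega\bar g)$, replace $TSu$ by $\iota_t(asg)$, and take expectations. The two sides become $\operatorname{Re}(\zeta_ta\omega)$ and $\operatorname{Re}(as\omega)$.

For $y\in Y$ we have $|\beta_0(x,y)|\le\sqrt2\|x\|\|y\|$. Hence, by Cauchy–Schwarz and (6), the replacements cost at most $2\sqrt2\,\varepsilon\|T\|(1+3\|S\|)$ in total. A suitable choice of $\omega$ now gives
$$|a|\,|s-\zeta_t|\le9\varepsilon\|T\|(1+\|S\|).\qquad\square$$

*Proof of Theorem 1.* We choose spaces $Y_1,Y_2,\dots$ of Model II inductively. Let
$$D_n=1+\dim_{\mathbb R}(Y_1\oplus\dots\oplus Y_{n-1}).$$
Choose $q_n\in(2,2+1/n]$ with $D_n^{1/2-1/q_n}\le2$. Build $Y_n$, with its bilinear form $b_n$, from $q=q_n$ and $R=2nD_n$. Let
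$$X=\Big(\bigoplus_nY_n\Big)_{\ell_2},$$
regarded as a real space.

The space $X$ is separable and reflexive. By Lemma 6(a), $\beta_0=\sum\operatorname{Re}b_n$ is a form on $X$, so $\mathrm{Cvx}(X)$ admits a duality.

Inequality (5) passes to $\ell_2$-sums by Minkowski's inequality. For $q=4$ it therefore holds in $X$, and for unit vectors $x,y$ it gives
$$\Big\|\frac{x+y}2\Big\|^4+\Big\|\frac{x-y}2\Big\|^4\le1.$$
So $X$ is uniformly convex. For any $q>2$, inequality (5) holds in all but finitely many $Y_n$. So $X$ has type $p$ for every $p<2$.

Write $X=Y_n\oplus_2Z_n$, and let $d_n$ be the value of $d$ used for $Y_n$. For $j<n$, John's theorem shows that $Y_j$ satisfies (7) with constant $\sqrt{D_n}$. For $j>n$ we have $d_n\le D_j$. By (5) and Hölder's inequality, $Y_j$ then satisfies (7) for $d_n$ vectors with constant $D_j^{1/2-1/q_j}\le2$. Inequality (7) passes to $\ell_2$-sums, so we may take $\tau=2\sqrt{D_n}$ for $Z_n$. Thus Proposition 10 applies at stage $n$ with $\varepsilon\le C_0/n$.

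Suppose that $\mathrm{Cvx}(X)$ has a duality of finite period. By Lemma 4 there is a form $\beta(x,y)=\beta_0(Tx,y)$ whose asymmetry satisfies $S^k=I$. Let $s_{n,t}$, for $0\le t\le N_n$, be the numbers $a_t(S)$ at stage $n$. The operators $T$ and $S$ do not depend on $n$. Hence Proposition 10 and Lemma 11 show that, as $n\to\infty$,
$$\max_t|s_{n,t}^k-1|\to0,\qquad\max_t|s_{n,t+1}-s_{n,t}|\to0,$$
$$s_{n,0}\to-1,\qquad s_{n,N_n}\to1.$$
By the first limit, for large $n$ each $s_{n,t}$ is close to a $k$-th root of unity. By the second, this root does not depend on $t$. This contradicts the last two limits. $\square$

## 5. The other two theorems, and two corollaries

*Proof of Theorem 2.* By the Fact and Lemmas 4 and 5, if there is a duality of finite period, then there is one with $\mathcal T^4=\mathrm{Id}$. So the least period is $2$, $4$ or $\infty$. Hilbert space gives the value $2$, and Theorem 1 gives $\infty$.

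For the value $4$, repeat the construction of $X$ with Model I. Now $K=1$ and $\beta_0$ is skew-symmetric, so $\beta_0$ comes from a skew-symmetric isometry of $X$ onto $X^*$. Its asymmetry is $-I$, which gives a duality of period $4$. An involution would give a form with $S=I$. Then $s_{n,0}\to1$ by Lemma 11(a), while $s_{n,0}\to-1$ by Lemma 11(b). $\square$

*Proof of Theorem 3.* Use Model I with $q=4$ and $L=4\rho^{20}$. Here $m$ is an absolute constant, so $\dim_{\mathbb R}Y=8d\le R^{C_1}$ for an absolute constant $C_1$.

For large even $n$ take $R=\lfloor n^{1/C_1}\rfloor$. Let $Z$ be the Euclidean space of dimension $n-8d$, with its standard symplectic form. Identify $Y\oplus_2Z$ with $\mathbb R^n$. We have $\tau=1$ and $\varepsilon=C_0/R\le1/6$.

Write $\beta_0(x,y)=\langle Jx,y\rangle$. The matrix $J$ is skew-symmetric and $\|Jx\|_*=\|x\|$, where $\|\cdot\|_*$ is the dual norm. So the duality $\psi\mapsto(\mathcal L\psi)\circ J$ has period $4$ and fixes $\phi$.

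Now let $\mathcal T$ be an order-reversing involution with $\phi\le\mathcal T\phi\le\lambda\phi$. By [AM, Theorem 1],
$$(\mathcal T\phi)(x)=\tfrac12\|Bx+v\|_*^2+\langle v,x\rangle+c_0$$
with $B$ symmetric and invertible. Letting $x$ tend to infinity along rays gives $\|x\|\le\|Bx\|_*\le\sqrt\lambda\,\|x\|$. Thus $T=J^{-1}B$ satisfies $\|T^{-1}\|\le1$ and $\|T\|\le\sqrt\lambda$, and the corresponding form has $S=I$.

Lemma 11(a) gives $|a_0(S)-1|\le6\varepsilon\le1$, so $|a_0(S)+1|\ge1$. Lemma 11(b) then gives
$$1-3\varepsilon\sqrt\lambda\le18\varepsilon\sqrt\lambda,\qquad\text{that is,}\qquad\lambda\ge\Big(\frac R{21C_0}\Big)^2.$$
The finitely many remaining $n$ are covered by the Euclidean norm, after decreasing $c$. $\square$

On centrally symmetric sets a skew-symmetric form does induce an involution. For the space of Theorem 1, even this class has none.

**Corollary 12.** *Let $X$ be the space of Theorem 1. The non-empty, closed, convex, origin-symmetric subsets of $X$, ordered by inclusion, admit an order-reversing bijection with order-reversing inverse. They admit no order-reversing map of finite period.*

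*Proof.* Each form gives such a bijection, namely
$$M\mapsto M^\beta=\{x:|\beta(x,y)|\le1\text{ for all }y\in M\}.$$
By [CL, Theorem 1.8], every order automorphism of the lower semi-continuous, extended real-valued seminorms on $X$ is composition with a linear isomorphism. Passing to unit balls, we see that every order-reversing bijection with order-reversing inverse is $M\mapsto M^\beta$ for some form $\beta$.

The bipolar theorem gives $M^{\beta\beta}=SM$. A finite period would force some $S^k$ to preserve every symmetric segment. Then $S^k=\pm I$, which Theorem 1 and Lemma 4 exclude. $\square$

**Corollary 13.** *Let $X$ be the space of Theorem 1. The real algebra of bounded operators on $X$ has an anti-automorphism, but none of finite order. In particular it has no involution.*

*Proof.* Each form defines an anti-automorphism $\Phi$ by $\beta(Ax,y)=\beta(x,\Phi(A)y)$. Eidelheit's theorem [Ei] states that an isomorphism between the operator algebras of two Banach spaces is conjugation by a linear isomorphism. Applied to $A\mapsto\Phi(A)^*$, it shows that every anti-automorphism comes from a form.

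Using the defining identity twice gives $\Phi^2(A)=S^{-1}AS$. If $\Phi$ has finite order, then some $S^k$ is a scalar. Since $S$ preserves $\beta$, this scalar is $\pm1$, which is again excluded. $\square$

**Remark 14.** The condition on the type in Theorem 1 cannot be strengthened to type $2$. A space of type $2$ which is isomorphic to its dual also has cotype $2$. By Kwapień's theorem [Kw] it is isomorphic to a Hilbert space, and so it admits an order-reversing involution.

## 6. Discussion and earlier work

Whether a self-dual object must have an involutive self-duality has been asked in other settings. Grünbaum and Shephard [GS] asked it for polyhedra, and Jendrol' [Je] found a counterexample. Scharlau [Sc] constructed algebras with an anti-automorphism and no involution.

Among Banach spaces, the closest earlier result we know is that of Kalton and Swanson [KS]. They showed that the natural symplectic form on the Kalton–Peck space $Z_2$ admits no splitting into two closed isotropic subspaces. However, $Z_2$ is isomorphic to $Z_2\oplus Z_2^*$, so it also carries a symmetric form. The unit balls in Theorem 3 are symplectically self-polar in the sense of Berezovik and Karasev [BK].

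Several ingredients of the proof come from elsewhere.

- Finite dimensional spaces with few operators go back to Gluskin [Gl]. Gluing such spaces in an $\ell_2$-sum, with exponents tending to $2$, is the scheme of Szarek [Sz], Bourgain [Bo] and Mankiewicz [Ma].
- Separating scales by rapidly growing weights is familiar from the work of Gowers and Maurey [GM].
- Prescribing an endomorphism algebra through distinguished subspaces and graphs is a classical algebraic device; see Brenner [Br].
- Lemma 9 is the standard way to obtain quantum expanders from a group with a spectral gap; see Harrow [Ha].
- Interpolating a space with its dual to obtain a self-dual space is also standard.

What we add is the self-dual marking of isotropic subspaces in Section 3, and the chain of Section 4, which forces the asymmetry of every form to travel from $-1$ to $1$.

Two questions remain open. The space of Theorem 1 is only shown to be isomorphic to its dual, and we do not know whether such a space can be isometric to its dual. Also, the exponent which our proof gives in Theorem 3 is very small, and we do not know the optimal one.
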